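# Slow Coordinate Descent for the Lambert Penalty: A Lower Bound and Its Generic Sharpness

Claude

*Autonomous unpublished manuscript*

## Abstract

For MCP and SCAD, bounded coordinate-descent iterates converge linearly. We ask what rate is possible for the Lambert penalty, whose curvature varies smoothly. For every large $p$, we construct a standardized full-rank regression with $p$ predictors and exactly one stationary point. Started at zero, cyclic coordinate descent has error of exact order $k^{-1/(N-2)}$ after $k$ sweeps, where $N\ge p^2-O(p^{3/2})$. The construction also covers an explicit family of small random analytic perturbations of the penalty. For almost every member of that family, we prove the bound $O(k^{-1/(p^2+p)})$ for all standardized data and all starting points. The worst-case exponent of these penalties is therefore $(1+o(1))/p^2$. For the unperturbed penalty we prove the lower bound but not the matching upper bound. We also locate the transition. If the smallest Gram eigenvalue is at least $1/2$, the Lambert minimizer is unique and the sharp rate is $1/k$. Arbitrarily close below $1/2$, the worst-case exponent is at most $(4+o(1))/p^2$. The slow examples are specially tuned, and all rate constants may depend on the instance.

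## 1 Introduction

A nonconvex regression estimator is defined by an objective, but the coefficients that are reported come from finitely many updates. The usefulness of a convergence theorem therefore depends on its rate. Cyclic coordinate descent is the standard solver for separable penalties (Breheny and Huang, 2011; Mazumder et al., 2011), and its rate reflects how flat the objective can be near a stationary point.

Established penalties permit little flatness. MCP and SCAD are piecewise quadratic, which leads to linear convergence (Li and Pong, 2018; Jiao et al., 2021). Bridge penalties are not piecewise quadratic, but their objectives grow quadratically at every local minimizer (Hu et al., 2017).

Yüzbaşı (2026) introduces the Lambert penalty and distinguishes it from MCP and SCAD by its smoothly declining curvature. That paper proves uniqueness when the smallest Gram eigenvalue exceeds $1/2$. It also proves, without a rate, that bounded coordinate-descent iterates converge when the stationary points are finite in number. How strong a rate could be added to that theorem, even under full column rank and a single stationary point?

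We answer this question by building designs one predictor at a time. After an initial stage, the $j$th predictor cancels about $j$ further Taylor coefficients of the objective along its flattest curve. A final symmetric pair doubles the order of vanishing. The resulting order is at least $p^2-O(p^{3/2})$, roughly twice the number of free correlations.

The main contribution is that both the power and the leading constant are generically sharp. Section 4 gives the lower bound for Lambert and nearby penalties, together with a matching upper bound for almost every perturbation in an explicit family. Section 5 extends the uniqueness theorem to the boundary eigenvalue $1/2$ and shows that dimension-free exponents end there. Section 6 gives a consequence for estimation at a fixed penalty level. All proofs appear in the supplement.

## 2 The penalty class and algorithm

Rescaling the response reduces any penalty level to $\lambda=1$, which we use throughout. With $W_0$ the principal Lambert function and $w=\min\{W_0(t),1\}$, the Lambert penalty is
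$$
q_{\mathrm L}(t)=\tfrac14\left[e^{2w}(1+2w-2w^2)-1\right],\qquad t\ge0 .
$$
It is constant beyond $e$. For $0<t<e$,
$$
q_{\mathrm L}'=e^w(1-w),\quad q_{\mathrm L}''=-\frac{w}{1+w},\quad
q_{\mathrm L}'''=-\frac{e^{-w}}{(1+w)^3},\quad
q_{\mathrm L}''''=\frac{e^{-2w}(w+4)}{(1+w)^5}. \tag{1}
$$

We say that $q$ is of *Lambert type*, with cutoff $\tau>0$, if it is constant on $[\tau,\infty)$ and agrees on $[0,\tau]$ with a function $\tilde q$ that is analytic near $[0,\tau]$ and satisfies
$$
\begin{gathered}
\tilde q(0)=0,\qquad \tilde q'(0)=1,\qquad \tilde q'(\tau)=0,\qquad \tilde q'''<0\ \text{ on }[0,\tau],\\
\kappa:=-\tilde q''(\tau)\in(0,1),\qquad 2(1-\kappa)\,\tilde q''''(\tau)>3\,\tilde q'''(\tau)^2 .
\end{gathered}\tag{2}
$$
Equation (1) shows that $q_{\mathrm L}$ qualifies with $\tau=e$ and $\kappa=1/2$; the last inequality reduces to $10>3$. For every member of the class, $b\mapsto q(|b|)+\kappa b^2/2$ is convex.

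For centered data, put $G=X^{\mathsf T}X/n$ and $g=X^{\mathsf T}y/n$. The design is *standardized* if $G$ has unit diagonal. Up to a constant, the criterion is
$$
Q(b)=\tfrac12b^{\mathsf T}Gb-g^{\mathsf T}b+\sum_{j=1}^pq(|b_j|). \tag{3}
$$
Every positive definite $G$ with unit diagonal and every $g$ arise from centered data of any size $n>p$, so we specify examples by $(G,g)$.

A sweep minimizes Equation (3) exactly in coordinates $1,\dots,p$, in that order. The update is $b_j\leftarrow T(g_j-\sum_{i\ne j}G_{ji}b_i)$. The threshold rule $T$ is continuous and onto, vanishes on $[-1,1]$, and is the identity outside $(-\tau,\tau)$. We write $b^k$ for the iterate after $k$ sweeps and $\operatorname{res}(b)=\operatorname{dist}(0,\partial Q(b))$ for the KKT residual. A point is stationary if its residual is zero. Norms are Euclidean, and $\asymp$ means that a ratio stays between two positive constants.

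## 3 Related results

Rates for descent methods follow from an inequality $|Q(b)-Q(b^*)|^{1-1/N}\le C\operatorname{res}(b)$, where $1-1/N$ is the Kurdyka–Łojasiewicz exponent (Attouch and Bolte, 2009). Li and Pong (2018) obtain $N=2$ for MCP and SCAD. Jiao et al. (2021) deduce linear convergence of coordinate descent whenever the iterates have an accumulation point.

The closest structural result is Theorem 3.2 of Hu et al. (2017). It excludes degenerate local minimizers for bridge penalties because their fourth derivative is negative; see also Li et al. (2023). Equation (1) has the opposite sign, which is the starting point of our construction.

General polynomials of fixed degree can have exponentially large $N$ (Kollár, 1999). Those examples use freely chosen nonlinear interactions, whereas Equation (3) has only quadratic interactions and one prescribed scalar nonlinearity. Recent calculus rules give exponents for other structured objectives, including matrix factorization (Josz and Ouyang, 2026). These results do not determine the dependence on $p$ in Equation (3).

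Two of our methods have classical precedents. Raising an order of tangency by successive perturbation and rescaling is familiar in dynamics (Gonchenko et al., 2007). Bounding degeneracy by counting conditions on Taylor coefficients belongs to the transversality and determinacy theory of Thom and Tougeron (Tougeron, 1972). The contribution here is a construction and a count that agree to leading order within separable penalized regression.

## 4 Worst-case convergence rates

**Theorem 1 (Lower bound at a unique stationary point).** *Let $q$ be of Lambert type. There is a constant $C$ such that, for every $p$ and every even $N$ with $6\le N\le p^2-Cp^{3/2}$, some standardized problem with $p$ predictors and $G\succ0$ has exactly one stationary point $b^*$, and its iterates from $b^0=0$ satisfy*
$$
\|b^k-b^*\|\asymp k^{-1/(N-2)},\qquad
\operatorname{res}(b^k)\asymp\|b^k-b^*\|^{N-1}\qquad(k\to\infty). \tag{4}
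$$

The point $b^*$ is the global minimizer, so the delay in Equation (4) is not caused by a saddle point or a competing local solution. The second relation also limits what a KKT stopping rule can certify: coefficient error is of the order of the $(N-1)$th root of the residual.

To examine sharpness, let $\omega_0,\omega_1,\dots$ be independent and uniform on $[0,1]$. Define $q_\omega$ by $q_\omega(0)=0$, a constant tail beyond $e$, and
$$
q_\omega'(t)=q_{\mathrm L}'(t)-\varepsilon_0\,t(e-t)\sum_{i\ge0}\omega_i\frac{t^i}{i!},\qquad 0\le t\le e. \tag{5}
$$
Equation (5) preserves the entry threshold and the cutoff. Fix any $\varepsilon_0>0$ small enough that every $q_\omega$ satisfies Equation (2).

**Theorem 2 (Matching upper bound for almost every perturbation).** *For almost every $\omega$, the following holds for $q_\omega$ simultaneously for all $p$, all standardized designs of any rank, all responses, and all starting points. The iterates converge to a stationary point $b^\infty$, and*
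$$
\|b^k-b^\infty\|=O\!\left(k^{-1/(p^2+p)}\right). \tag{6}
$$

Only the penalty is random in Theorem 2; the data may be chosen after $\omega$ is known. Let $\alpha_p(q)$ be the supremum of the exponents $\alpha$ for which $\|b^k-b^\infty\|=O(k^{-\alpha})$ holds on all standardized problems with $p$ predictors and from all starts. Theorems 1 and 2 give
$$
\limsup_{p\to\infty}p^2\alpha_p(q_{\mathrm L})\le1,
\qquad
\lim_{p\to\infty}p^2\alpha_p(q_\omega)=1\quad\text{almost surely}. \tag{7}
$$
Equation (7) shows that no argument using only the assumptions in Equation (2) can improve the leading term of Theorem 1. Both theorems are proved in Supplementary Section S5.

## 5 The convexity threshold

Yüzbaşı (2026) makes no uniqueness claim when $\lambda_{\min}(G)=1/2$. The next result settles that case and describes designs just below it.

**Theorem 3 (Rates at and below the threshold).** *Let $q=q_{\mathrm L}$ and let the design be standardized.*

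*(a) If $\lambda_{\min}(G)\ge1/2$, there is exactly one stationary point $b^*$, and $\|b^k-b^*\|=O(1/k)$ from every start. This order is attained with $p=2$ and $b^0=0$.*

*(b) There is a constant $C$ such that, for every $\varepsilon>0$, every $p$, and every even $N$ with $6\le N\le p^2/4-Cp^{3/2}$, the conclusions of Theorem 1 hold for a problem whose Gram eigenvalues all lie in $(1/2-\varepsilon,\,3/2+\varepsilon)$.*

Thus $1/2$ is exactly the smallest lower bound on the Gram spectrum that guarantees a dimension-free exponent. This remains true if the stationary point is assumed unique and the condition number is nearly three. Theorem 3 is proved in Supplementary Section S5.

## 6 Estimation at a fixed penalty level

The same flatness affects the exact estimator, independently of the algorithm.

**Corollary 1 (Slow non-Gaussian fluctuations).** *For $q$, $p$, and $N$ as in Theorem 1, there are a standardized $G\succ0$ of dimension at most $p$ and vectors $\beta^0$, $b^*$, and $v\ne0$ with the following property. Suppose that $X_n^{\mathsf T}X_n/n=G$ and $y_n=X_n\beta^0+\varepsilon_n$, with independent standard normal errors. At the fixed level $\lambda=1$, every measurable global minimizer satisfies*
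$$
n^{1/(2N-2)}(\widehat\beta_n-b^*)\ \Rightarrow\ \operatorname{sign}(Z)|Z|^{1/(N-1)}v, \tag{8}
$$
*where $Z$ is standard normal.*

The center $b^*$ in Equation (8) is the noise-free penalized minimizer. Limits of this form are called smeary in the theory of Fréchet means (Eltzner and Huckemann, 2019). There is no conflict with the oracle theorem of Yüzbaşı (2026), whose penalty level tends to zero. Corollary 1 is proved in Supplementary Section S5.

## 7 Discussion and limitations

Three features of the penalty enter the lower bound. Its positive fourth derivative allows a degenerate minimum to form. Its nonzero third derivative lets each additional predictor cancel many Taylor coefficients. Finally, its curvature is most negative at the cutoff, which lets us exclude all other stationary points.

Two gaps remain. Theorem 2 has an exceptional null set, and we have not shown that the unperturbed penalty lies outside it. Lambert itself could therefore be slower than Theorem 1 indicates. We also do not know whether the factor $1/4$ in Theorem 3(b) can be removed.

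The examples use finely tuned correlations on widely separated scales, and the constants in Equations (4) and (6) depend on the instance. They identify the limits of a guarantee over all data. They do not describe typical running times.

## 8 Conclusion

Full rank and a unique stationary point do not give Lambert coordinate descent a dimension-free convergence exponent. No guarantee under those assumptions can have exponent larger than $(1+o(1))/p^2$, and almost every perturbation in Equation (5) attains this value. The eigenvalue condition of the original uniqueness theorem extends to equality, where the sharp rate is $1/k$.

---

# Supplementary material

Throughout, $c$ and $C$ denote positive constants that may change between occurrences. The notation $[s^i]F$ denotes a Taylor coefficient at zero.

## S1 Profiles and convergence rates

Let $f$ be analytic near $0\in\mathbb R^d$, with $f(0)=0$ and $\nabla f(0)=0$. Let $s$ be a nonzero linear form such that $\nabla^2f(0)$ is positive definite on $\ker s$. By the implicit function theorem, local minimization on the hyperplanes $s=\text{constant}$ defines an analytic curve $\gamma(s)$. We call $\gamma$ the *valley* and $F(s)=f(\gamma(s))$ the *profile* along $s$. Every nearby point is $x=\gamma(s)+w$ with $w\in\ker s$, and
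$$
f(\gamma(s)+w)=F(s)+\tfrac12w^{\mathsf T}B(s,w)w,\qquad B(0,0)\succ0, \tag{S1}
$$
with $B$ analytic. These objects depend analytically on any parameters on which $f$ does.

For even $N\ge4$, we say that $f$ has *order $N$* if some profile equals $cs^N+O(s^{N+1})$ with $c>0$. The Hessian is then positive semidefinite, with kernel spanned by $\gamma'(0)$. Put $V(x)=s\gamma'(s)+w$, so that $V(x)=x+O(\|x\|^2)$. Equation (S1) and its derivatives give, for small $x\ne0$,
$$
f(x)\asymp s^N+\|w\|^2,\qquad
\|\nabla f(x)\|\asymp|s|^{N-1}+\|w\|,\qquad
\nabla f(x)^{\mathsf T}V(x)>0. \tag{S2}
$$

The first lemma is the rate argument of Attouch and Bolte (2009), in a form that does not assume bounded iterates.

**Lemma S1.** *For a Lambert-type penalty and a standardized design, $Q(b^k)$ decreases to a limit $Q_\infty$ and $\operatorname{res}(b^k)\to0$. Put $E_k=Q(b^k)-Q_\infty$. If $N>2$ and $E_k^{1-1/N}\le C\operatorname{res}(b^k)$ for all large $k$, then $b^k$ converges to a stationary point with error $O(k^{-1/(N-2)})$.*

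*Proof.* Write $\Delta_k=b^{k+1}-b^k$. Each coordinate problem is $(1-\kappa)$-strongly convex. After a coordinate is updated, its score changes only through the later updates of that sweep. Hence
$$
Q(b^k)-Q(b^{k+1})\ge\tfrac{1-\kappa}{2}\|\Delta_k\|^2,\qquad \operatorname{res}(b^{k+1})\le p\|\Delta_k\|.
$$
Since $Q$ is bounded below, the first assertions follow.

If some $E_k$ is zero, the iterates stop. Otherwise the hypothesis gives $E_k-E_{k+1}\ge cE_{k+1}^{1+\theta}$ for large $k$, where $\theta=1-2/N$. Treating the cases $E_{k+1}\ge E_k/2$ and $E_{k+1}<E_k/2$ separately gives $E_{k+1}^{-\theta}-E_k^{-\theta}\ge c$. Thus $E_k=O(k^{-1/\theta})$, and Cauchy–Schwarz yields
$$
\sum_{i=k}^{2k-1}\|\Delta_i\|\le C\sqrt{kE_k}=O(k^{-1/(N-2)}).
$$
Summing over dyadic blocks proves convergence and the rate. The limit is stationary because $\partial Q$ has a closed graph. ∎

**Lemma S2.** *Suppose also that $G\succ0$, that $b^*$ is the only stationary point, and that $f(x)=Q(b^*+x)-Q(b^*)$ is analytic near zero and has order $N$. Then Equation (4) holds from some starting point.*

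*Proof.* Start at $b^*+\gamma(s_0)$ with $s_0\ne0$ small. Since $Q$ is coercive with a unique minimizer, descent keeps all iterates in an arbitrarily small neighborhood of $b^*$. Equation (S2) and Lemma S1 give convergence to $b^*$ with error $O(k^{-1/(N-2)})$.

Near $b^*$ the sweep map is analytic. Its derivative at $b^*$ is the sweep map of the quadratic form $x^{\mathsf T}\nabla^2f(0)x$. That linear map strictly decreases the form unless $x$ lies in its kernel. The form defines a norm $|w|$ on $\ker s$, so in the coordinates $(s,w)$ the block $\partial w^+/\partial w$ has norm less than one at the origin.

At $w=0$ the gradient is $O(|s|^{N-1})$, and hence so is the displacement during a sweep. Therefore, for some $\rho<1$,
$$
|w^+|\le\rho|w|+C|s|^{N-1},\qquad |s^+-s|\le C\left(|w|+|s|^{N-1}\right).
$$
Put $K=2C/(1-\rho)$. If $|w|\le K|s|^{N-1}$, then
$$
|w^+|\le\tfrac{1+\rho}2K|s|^{N-1},\qquad s^+=s\left(1+O(s^{N-2})\right).
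$$
The condition $|w|\le K|s|^{N-1}$ therefore persists in a small neighborhood. It follows that $|s_{k+1}|^{2-N}\le|s_k|^{2-N}+C$, so $|s_k|\ge ck^{-1/(N-2)}$. Equation (S2) now gives the residual estimate as well. ∎

## S2 Construction of flat minima

For $t$ near $\tau$, put $\kappa_t=-\tilde q''(t)$ and
$$
\phi_t(x)=\tilde q(t+x)-\tilde q(t)-\tilde q'(t)x+\tfrac12\kappa_tx^2 .
$$
Write $\phi=\phi_\tau=a_3x^3+a_4x^4+\cdots$ and $h=1-\kappa$. Equation (2) gives
$$
a_3\ne0,\qquad a_4>0,\qquad \beta_0:=9a_3^2/a_4<4h .
$$
We consider the functions
$$
f_H(x)=\tfrac12x^{\mathsf T}Hx+\sum_{i=1}^d\phi(x_i).
$$
A symmetric matrix $H$ is *admissible* if $H_{ii}<h$ for all $i$ and its spectral norm is less than $2h$. Let $\gamma_H$ and $F_H$ be the valley and profile along $s=(x_1-x_2)/2$, when $H$ is positive definite on $\ker s$. Such an admissible matrix has *type $(j,M)$* if:

1. $[s^i]F_H=0$ for $2\le i\le M$;
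2. the derivative of $H\mapsto([s^i]F_H)_{2\le i\le M}$, on symmetric matrices, is surjective;
3. the components of $\gamma_H(s)$ span $s,\dots,s^j$ modulo $s^{j+1}$.

These conditions remain true when $j$ or $M$ is decreased.

**Lemma S3 (Initial pair).** *There is a $2\times2$ matrix of type $(2,4)$.*

*Proof.* Write $x=(\sigma+s,\sigma-s)$ and $\tfrac12x^{\mathsf T}Hx=\theta_2s^2+\theta_3s\sigma+\tfrac12\beta\sigma^2$. At $\theta_2=\theta_3=0$,
$$
\sigma(s)=-\frac{6a_3}{\beta}s^2+O(s^4),\qquad
F_H(s)=\left(2a_4-\frac{18a_3^2}{\beta}\right)s^4+O(s^6).
$$
Take $\beta=\beta_0$. The diagonal entries are $\beta_0/4<h$ and the norm is $\beta_0/2<2h$. Conditions 1 and 3 follow from the display. The derivatives of $F_H$ in $\theta_2,\theta_3,\beta$ are $s^2$, $s\sigma(s)$, and $\sigma(s)^2/2$. They vanish to exact orders $2,3,4$, which proves Condition 2. ∎

The next lemma reduces the addition of one coordinate to a question about gaps in a binomial series. Let $\mathcal L_j$ be the space of real polynomials $L(S)=L_1S+\dots+L_jS^j$.

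**Lemma S4 (Adding one coordinate).** *Suppose that a $d\times d$ matrix of type $(j,M)$ exists, where $M\ge2j$. Let $M'\ge M$, and suppose that the map*
$$
\mathcal L_j\ni L\longmapsto\left([S^i](1+L)^{3/2}\right)_{M<i\le M'}
$$
*vanishes at $L^0$ and has surjective derivative there. Then a $(d+1)\times(d+1)$ matrix of type $(j,M')$ exists. If $[S^{j+1}](1+L^0)^{1/2}\ne0$, it can be taken of type $(j+1,M')$.*

*Proof.* Let $H^0$ be the given matrix. Condition 3 provides vectors $\nu_i(H)$, analytic for $H$ near $H^0$, with
$$
\nu_i(H)^{\mathsf T}\gamma_H(s)=s^i+O(s^{j+1}),\qquad 1\le i\le j .
$$
Introduce parameters $\epsilon>0$, $L\in\mathcal L_j$, and $P(S)=\sum_{i=2}^MP_iS^i$, with $P$ and $L$ in bounded sets. Put
$$
\delta=\epsilon^{12},\qquad \mu=\epsilon^{12M+6},\qquad a=(3a_3)^{1/3},
$$
using the real cube root. By Conditions 1 and 2, the coefficient map has an analytic local right inverse through $H^0$. Use it to choose $H$ with
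$$
[s^i]F_H=\mu\delta^{-i}P_i,\qquad 2\le i\le M .
$$
These values are $O(\epsilon^6)$, so the choice is possible for small $\epsilon$. With $\nu=\sum_{i=1}^jL_i\delta^{-i}\nu_i(H)$, define
$$
f^+(x,z)=f_H(x)+a^2\mu^{1/3}z^2-a\mu^{2/3}z\,\nu^{\mathsf T}x+\phi(z).
$$
This equals $f_{H^+}$ for a symmetric matrix $H^+$ tending to $H^0\oplus0$. Hence $H^+$ is admissible for small $\epsilon$.

Substitute
$$
x=\gamma_H(\delta S)+\mu^{1/2}W,\qquad W\in\ker s,\qquad z=\mu^{1/3}Z/a .
$$
Then
$$
\mu^{-1}F_H(\delta S)=P(S)+O(\epsilon^6),\qquad
\delta^{-i}\nu_i(H)^{\mathsf T}x=S^i+O(\epsilon^3). \tag{S3}
$$
The second estimate uses $\mu^{1/2}\delta^{-j}=\epsilon^{6M+3-12j}$ and $M\ge2j$. All the powers of $\epsilon$ that occur are nonnegative integers. By Equations (S1) and (S3), $\mu^{-1}f^+$ therefore extends to $\epsilon=0$, analytically in all variables and parameters. Its value there is
$$
P(S)+\tfrac12W^{\mathsf T}B_{H^0}(0,0)W+Z^2+\tfrac13Z^3-ZL(S).
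$$
This limit has positive definite Hessian in $(W,Z)$ at the origin. Its valley is $W=0$, $Z=(1+L)^{1/2}-1$, and its profile is
$$
P+\tfrac23+L-\tfrac23(1+L)^{3/2}. \tag{S4}
$$

At $L=L^0$, choose $P$ to cancel the coefficients of degrees $2,\dots,M$ in Equation (S4). Those of degrees $M+1,\dots,M'$ vanish by hypothesis. The derivative of all these coefficients in $(P,L)$ is block triangular and surjective.

The rescaled profile is analytic in $\epsilon$. The implicit function theorem therefore gives, for small $\epsilon>0$, nearby $(P,L)$ at which the same coefficients vanish with surjective derivative. Since $(P,L)$ acts only through $H^+$, Conditions 1 and 2 hold for $H^+$.

Along the new valley, the linear functions $\delta^{-i}\nu_i(H)^{\mathsf T}x$ and $Z$ converge, coefficient by coefficient, to $S^i$ and $(1+L^0)^{1/2}-1$. The first $j$ limits are independent modulo $S^{j+1}$. Under the additional hypothesis, all $j+1$ are independent modulo $S^{j+2}$. Independence persists for small $\epsilon$, which proves Condition 3. ∎

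**Lemma S5 (Counting cancellations).** *For every large $d$, there is a $d\times d$ matrix of type $(2,M)$ with $M\ge d^2/2-Cd^{3/2}$.*

*Proof.* We derive three rules from Lemma S4. Each costs one coordinate.

*Rule A: $(2,M)\to(2,M+1)$ for $M\ge4$.* Put $i=M+1$ and $c_i(\xi)=[S^i](1-2\xi S+S^2)^{3/2}$. Differentiating the generating function shows that $c_i(1)=c_i'(1)=0$ and that $c_i''$ is three times the Legendre polynomial of degree $i-2$. By Rodrigues' formula, $c_i$ is a nonzero multiple of $(d/d\xi)^{i-4}(\xi^2-1)^{i-2}$. This polynomial has degree $i$, double zeros at $\pm1$, and, by Rolle's theorem, $i-4\ge1$ simple zeros in $(-1,1)$. Take $L^0=-2\xi S+S^2$ at one of them.

*Rule B: $(j,M)\to(j+1,M)$ for $M\ge2j$.* Take $L^0=S$ and $M'=M$.

*Rule C: for integers $\ell\ge2$ and $m\le j\le2m-2$,*
$$
(j,\ \ell m+j+1)\longrightarrow(j+1,\ \ell m+2m-1). \tag{S5}
$$
The requirement $M\ge2j$ holds because $\ell m>j$. Put $i_0=j+1-m$, so that $1\le i_0<m$. Consider the following functions of $L$:
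$$
[S^{m+i_0}](1+L)^{1/2},\qquad
[S^{(\ell+1)m+i}](1+L)^{3/2}\quad(i_0<i<m).
$$
All vanish at $L=S^m$. At that point, differentiation in $L_i$ produces only powers congruent to $i$ modulo $m$. The Jacobian in $L_{i_0},\dots,L_{m-1}$ is therefore diagonal, with nonzero entries $-1/4$ and $\frac32\binom{1/2}{\ell+1}$. The inverse function theorem gives a nearby $L^0$ at which the first function is nonzero and the others vanish with surjective derivative. These are the hypotheses of Lemma S4 for Equation (S5).

Say that a matrix has *level* $\rho$ if it has type $(j,M)$ with $j=\lceil\rho\rceil$ and $M\ge\rho^2/2+j+1$. Lemma S3 and Rules A and B reach level $400$ in finitely many steps. Given level $\rho\ge400$, put
$$
u=\lceil\rho/2\rceil,\qquad v=\left\lceil\sqrt{u^2-\rho^2/4}\,\right\rceil,\qquad
\ell=u+v,\qquad m=2(u-v).
$$
Then
$$
v\le\sqrt{\rho+1}+1,\qquad
\rho^2/2-4v\le\ell m\le\rho^2/2,\qquad
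\rho-2v\le m\le\rho .
$$
After decreasing $M$ if necessary, Rule C applies and gives type $(j+1,M')$ with
$$
M'\ge\rho^2/2+2\rho-8v-1\ge\rho^2/2+2\rho-9\sqrt\rho+\tfrac72 .
$$
The last expression is at least $\rho'^2/2+\lceil\rho'\rceil+1$ for $\rho'=\rho+1-9\rho^{-1/2}$. Thus one coordinate raises the level from $\rho$ to $\rho'$.

Each increment exceeds $1/2$, so the losses $9\rho^{-1/2}$ sum to $O(\sqrt d)$ over $d$ steps. The level in dimension $d$ is therefore at least $d-O(\sqrt d)$. ∎

**Lemma S6 (Doubling the order).** *Suppose that a $d\times d$ matrix of type $(2,M)$ exists, and let $3\le m\le M$. For $t$ near $\tau$, there is an analytic family of $(d+2)\times(d+2)$ matrices $H_t$, with $H_\tau$ admissible, such that*
$$
f_t(x)=\tfrac12x^{\mathsf T}H_tx+\sum_i\phi_t(x_i) \tag{S6}
$$
*has order $2m$ along a fixed linear form.*

*Proof.* First take $t=\tau$, and choose $\beta\in(\beta_0,4h)$. There is an analytic function $U$ such that
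$$
U(\sigma,u^2)=\tfrac12\beta\sigma^2+\phi(\sigma+u)+\phi(\sigma-u).
$$
The Hessian of $U(\sigma,v)$ at zero is
$$
\begin{pmatrix}\beta&6a_3\\6a_3&4a_4\end{pmatrix}\succ0 .
$$
Consequently, $U(\sigma,v)+r\sigma$ has an analytic local minimum $\Theta(r)=O(r^2)$. Its minimizer satisfies $v'(0)=6a_3/(4a_4\beta-36a_3^2)\ne0$.

For small $\epsilon>0$, consider
$$
\Lambda(x,\sigma,v)=f_H(x)+U(\sigma,v)+\epsilon\,s(x)\sigma .
$$
Its profile along $s$ is $F_H(s)+\Theta(\epsilon s)$. Conditions 1 and 2 let us adjust $H$ slightly so that this profile equals $\pm\epsilon s^m+O(s^{m+1})$. Choose the sign that makes it positive on the side where $v>0$.

The Hessian of $\Lambda$ is now positive semidefinite. Its kernel is spanned by the tangent to the valley, which has a nonzero $v$-component. We may therefore take the profile along $v$ instead. On the old valley the gradient is $O(s^{m-1})$, so minimizing at fixed $v$ changes the value by $O(s^{2m-2})=O(s^{m+1})$. The new profile is thus $cv^m+O(v^{m+1})$ with $c>0$.

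Now substitute $v=u^2$ and use $\sigma+u$ and $\sigma-u$ as two new coordinates. The resulting function has the form of Equation (S6), and its profile along $u$ is $cu^{2m}+O(u^{2m+2})$. Its matrix is close to the direct sum of the original matrix and a block with diagonal $\beta/4$ and norm $\beta/2$, so it is admissible.

For small fixed $\epsilon$, the equations used to adjust $H$ still have surjective derivative. The implicit function theorem continues their solution analytically in $t$, and the same argument applies at each $t$ near $\tau$. ∎

## S3 From local models to regression problems

The functions in Equation (S6) use the analytic continuation of the penalty. For $t\le\tau$, their counterparts with the actual penalty are
$$
\bar f_t(x)=\tfrac12x^{\mathsf T}(H_t+\kappa_tI)x+\sum_i\left\{q(|t+x_i|)-q(t)-q'(t)x_i\right\}.
$$
For $t<\tau$, the functions $\bar f_t$ and $f_t$ agree near zero.

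**Lemma S7 (Uniqueness).** *Let $H_t$ be analytic near $\tau$, and suppose that each $f_t$ has order $N$ along a fixed linear form. For all $t<\tau$ sufficiently close to $\tau$, zero is the only stationary point of $\bar f_t$.*

*Proof.* Put $\eta=\tau-t$ and $\chi(r)=q(\tau+r)-\tilde q(\tau+r)$. On a fixed neighborhood of zero,
$$
\bar f_t(x)=f_t(x)+\sum_i\chi(x_i-\eta).
$$
Here $\chi(r)=0$ for $r\le0$, and $\chi'(r)\ge\kappa r/2$ for small $r>0$. In particular, zero is a strict local minimizer of $\bar f_\tau$. That function is convex because $H_\tau\succeq0$, so it has no other stationary point.

Suppose that nonzero stationary points $x$ exist along a sequence $t\uparrow\tau$. They are bounded, because $H_t+\kappa_tI\succeq\kappa_tI$ and the penalty has bounded subgradients. Every limit is stationary for $\bar f_\tau$, so $x\to0$. Multiplying the stationarity equation by $x$ gives
$$
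x^{\mathsf T}H_tx+\sum_i\chi'(x_i-\eta)x_i=O(\|x\|^3). \tag{S7}
$$
All terms on the left are nonnegative. Hence every limit of $x/\|x\|$ lies in $\ker H_\tau$.

A nonzero kernel vector $v$ satisfies $\sum_iv_i^3=0$, because the cubic coefficient of the profile vanishes. It therefore has entries of both signs, and $\max_ix_i\ge c\|x\|$ eventually. Applying Equation (S7) to the largest coordinate gives $\max_ix_i-\eta\le C\|x\|^2$. Thus $\eta\ge c\|x\|/2$ eventually.

Let $V$ be the vector field in Equation (S2), whose estimates are uniform for $t$ near $\tau$. Whenever $x_i>\eta$, we have $V_i(x)=x_i+O(\|x\|^2)>0$. Consequently,
$$
0=\nabla\bar f_t(x)^{\mathsf T}V(x)
=\nabla f_t(x)^{\mathsf T}V(x)+\sum_i\chi'(x_i-\eta)V_i(x)>0,
$$
a contradiction. ∎

**Lemma S8 (Starting at zero).** *Let $(G,g)$ be a standardized problem with $G\succ0$ and a unique stationary point, and let $\bar b$ be any vector. Two predictors with arbitrarily small correlations can be added so that the stationary point remains unique and the iterates from zero reproduce the original iterates from $\bar b$, with a delay of one sweep. From the second sweep on, the added coordinates equal their stationary values and have zero residual.*

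*Proof.* Since $T$ is onto, choose a vector $a$ such that
$$
T\Big(g_j-a_j-\sum_{i<j}G_{ji}\bar b_i\Big)=\bar b_j
$$
for every $j$. For small $\epsilon>0$, take
$$
G^+=\begin{pmatrix}1&\epsilon a^{\mathsf T}&\epsilon\\ \epsilon a&G&0\\ \epsilon&0&1\end{pmatrix}\succ0,
\qquad g^+=(\epsilon^{-1},\,g,\,\epsilon^{-2}).
$$
The first sweep from zero gives $(\epsilon^{-1},\bar b,\epsilon^{-2}-1)$. In the second sweep, the first score is $\epsilon(1-a^{\mathsf T}\bar b)$, so that coordinate becomes zero. The middle block then performs an original sweep, and the last coordinate becomes $\epsilon^{-2}$. The original orbit is bounded, so every later first score is $O(\epsilon)$ and this pattern persists.

At any stationary point $b$, the vector $G^+\{b-(0,0,\epsilon^{-2})\}$ equals $(0,g,0)$ minus a bounded penalty subgradient. Thus $b-(0,0,\epsilon^{-2})$ is bounded uniformly in $\epsilon$. The first score is again $O(\epsilon)$, so the first coordinate vanishes. The last coordinate is then $\epsilon^{-2}$, and the middle block is stationary for the original problem. ∎

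## S4 Generic gradient inequalities

We use two published results.

* If $f$ is real analytic near zero and $f(0)=0$, then $|f(x)|\le C\|x\|\,\|\nabla f(x)\|$ near zero (Bochnak and Łojasiewicz, 1971).
* If $R$ is a rational function defined on $\mathbb R^d\setminus\{0\}$, only finitely many real numbers are limits of $R(x)$ along sequences with $x\to0$ and $\|x\|\,\|\nabla R(x)\|\to0$. This is a special case of Kurdyka et al. (2000, Proposition 5.1).

**Lemma S9.** *Fix $p$ and put $N=p^2+p+2$. Almost surely, the following holds simultaneously for all $t\in[0,e]^d$ and all symmetric $d\times d$ matrices $A$ such that either $d<p$, or $d=p$ and $A$ has unit diagonal. The function*
$$
f(x)=\tfrac12x^{\mathsf T}Ax+\sum_{j=1}^d\left\{\tilde q_\omega(t_j+x_j)-\tilde q_\omega(t_j)-\tilde q_\omega'(t_j)x_j\right\}
$$
*satisfies $|f(x)|^{1-1/N}\le C\|\nabla f(x)\|$ near zero, with $C$ depending on $f$.*

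*Proof.* Call $f$ *$m$-flat* if $\liminf_{x\to0}\|\nabla f(x)\|/\|x\|^{m-1}=0$. This depends only on the Taylor polynomial of degree $m$, and by the Tarski–Seidenberg theorem it is a semialgebraic condition on that polynomial. If $f$ is not $N$-flat, then $\|x\|\le C\|\nabla f(x)\|^{1/(N-1)}$, and the first cited result gives the conclusion. It remains to exclude $N$-flatness.

*Step 1: each even degree imposes a condition.* Let $m$ be even and let $\pi_m(x)=\sum_jx_j^m$. For any polynomial $P$ with $P(0)=0$, we claim that $P+\theta\pi_m$ is $m$-flat for only finitely many $\theta$.

Along a sequence witnessing flatness, its gradient is $o(\|x\|^{m-1})$. By the first cited result, its value is $o(\|x\|^m)$. Since $\pi_m\asymp\|x\|^m$, the function $R=-P/\pi_m$ satisfies $R\to\theta$ and $\|x\|\,\|\nabla R\|\to0$ along this sequence. The second cited result proves the claim.

*Step 2: dimension count.* Fix $d$ and the pattern of equalities among the $t_j$. Let $u_1,\dots,u_r$ be their distinct values, so that $r\le p$. The Taylor polynomial of $f$ of degree $N$ is determined by $A$ and
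$$
c_{im}=\tilde q_\omega^{(m)}(u_i)/m!,\qquad 1\le i\le r,\quad 2\le m\le N .
$$
Regard these coefficients as free variables, and let $\mathcal B$ be the semialgebraic set of $N$-flat pairs $(A,c)$.

Fix $A$, all coefficients of odd degree, and all differences $c_{im}-c_{1m}$ of even degree. An $N$-flat function is $m$-flat for every $m\le N$. Step 1 therefore leaves finitely many choices for $c_{12}$, then finitely many for $c_{14}$, and so on through $c_{1N}$. Hence $\mathcal B$ has codimension at least $N/2$.

The matrix $A$ ranges over an affine space of dimension at most $p(p-1)/2$. The projection $\mathcal B'$ of $\mathcal B$ onto the variables $c$ thus has codimension at least
$$
N/2-p(p-1)/2=p+1>r .
$$

*Step 3: almost every penalty avoids $\mathcal B'$.* Put $D=pN+2$ and condition on $(\omega_i)_{i\ge D}$. By Hermite interpolation, the affine map $(\omega_0,\dots,\omega_{D-1})\mapsto c$ is onto for any distinct $u_1,\dots,u_r$ near $[0,e]$. The factor $t(e-t)$ in Equation (5) fixes only the values of $\tilde q_\omega'$ at the two endpoints, and these are not among the $c_{im}$.

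Thus $(u,\omega_0,\dots,\omega_{D-1})\mapsto c$ is a submersion. The preimage of $\mathcal B'$ is a finite union of manifolds of dimension less than $D$, so its projection to $\mathbb R^D$ is Lebesgue null.

The event that $c\in\mathcal B'$ for some $u$ is a projection of a $\sigma$-compact set and is therefore measurable. Fubini's theorem shows that it has probability zero. A finite union over $d$ and the equality patterns completes the proof. ∎

## S5 Proofs of the main results

### S5.1 Proof of Theorem 1

Enlarge $C$ so that the stated range of $N$ is empty for small $p$. Apply Lemma S5 with $d=p-5$ and Lemma S6 with $m=N/2$. Choose $t<\tau$ close enough to $\tau$ that Lemma S7 applies, $\kappa_t>0$, and $(H_t)_{ii}<1-\kappa_t$ for all $i$.

One more predictor standardizes the design. Put $a_i=\{1-\kappa_t-(H_t)_{ii}\}^{1/2}$ and
$$
G=\begin{pmatrix}H_t+\kappa_tI+aa^{\mathsf T}&a\\a^{\mathsf T}&1\end{pmatrix},\qquad
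b^*=(t\mathbf 1,R),\qquad g=Gb^*+(q'(t)\mathbf 1,0).
$$
The diagonal of $G$ is one, and its Schur complement $H_t+\kappa_tI$ is positive definite.

At any stationary point, $G(b-b^*)$ is a difference of bounded penalty subgradients. Hence $\|b-b^*\|$ is bounded independently of $R$. For large $R$, the last coordinate of every stationary point therefore lies in the interior of the flat tail. In that region,
$$
Q(b^*+(x,z))-Q(b^*)=\bar f_t(x)+\tfrac12(z+a^{\mathsf T}x)^2 . \tag{S8}
$$
By Lemma S7, $b^*$ is the only stationary point. Equation (S8) also shows that the criterion is analytic near $b^*$ and has order $N$.

Lemma S2 supplies a slow orbit, and Lemma S8 reproduces it from zero. The number of predictors is $d+2+1+2=p$. ∎

### S5.2 Proof of Theorem 2

Take $\omega$ for which Lemma S9 holds for every $p$, and put $N=p^2+p+2$. We verify the hypothesis of Lemma S1. If it fails, there is a subsequence with
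$$
E_{k_i}^{1-1/N}>i\operatorname{res}(b^{k_i}). \tag{S9}
$$
Pass to a further subsequence on which the coefficient signs and the sets
$$
J=\{j:0<|b_j|<e\},\qquad K=\{j:|b_j|\ge e\}
$$
are constant. After changing column signs, we may assume that $b_J>0$ and $b_J\to t\in[0,e]^J$.

On this pattern, the coordinates in $K$ have constant penalty. Let $r=(Gb-g)_K$, which lies in the range of $G_{KK}$. Completing the square gives
$$
Q(b)=f(b_J)+\tfrac12r^{\mathsf T}G_{KK}^{\dagger}r ,
$$
where $\dagger$ denotes the Moore–Penrose inverse. The function $f$ is the sum of $\sum_{j\in J}\tilde q_\omega(b_j)$ and a quadratic with Hessian
$$
A=G_{JJ}-G_{JK}G_{KK}^{\dagger}G_{KJ}.
$$
If $|J|=p$, then $A=G$ has unit diagonal.

Since $\nabla_JQ=\nabla f+G_{JK}G_{KK}^{\dagger}r$ and $\nabla_KQ=r$,
$$
\|\nabla f(b_J)\|+\|r\|\le C\operatorname{res}(b).
$$
The residuals tend to zero, so $\nabla f(t)=0$ and $f(t)=Q_\infty$. Lemma S9, applied at $t$, now gives along the subsequence
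$$
E_k\le|f(b_J^k)-f(t)|+C\|r\|^2\le C\operatorname{res}(b^k)^{N/(N-1)} .
$$
The corresponding term is absent if $J$ or $K$ is empty. This contradicts Equation (S9). Lemma S1 yields Equation (6), because $N-2=p^2+p$. ∎

### S5.3 Proof of Theorem 3

*(a)* Put $\psi(b)=q_{\mathrm L}(|b|)+b^2/4$. By Equation (1), $\psi''(b)\ge c\min\{1,\,||b|-e|\}$ wherever it exists, and the jump of $\psi'$ at zero is upward. Integrating shows that, on bounded sets, subgradients $\zeta$ at $b$ and $\zeta'$ at $b'$ satisfy
$$
(\zeta-\zeta')(b-b')\ge c|b-b'|^3 .
$$
If $G\succeq I/2$, the criterion is a convex quadratic plus $\sum_j\psi(b_j)$. It is strictly convex and coercive, so it has exactly one stationary point $b^*$.

On the initial sublevel set, the displayed inequality gives $\operatorname{res}(b)\ge c\|b-b^*\|^2$. Convexity then gives
$$
Q(b)-Q(b^*)\le\operatorname{res}(b)\,\|b-b^*\|\le C\operatorname{res}(b)^{3/2}.
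$$
Lemma S1 with $N=3$ proves the rate.

For sharpness, take $p=2$, $G_{12}=-1/2$, and $g=(e/2,e/2)$, so that $b^*=(e,e)$. Let $x$ be the deficit from $e$ of the most recently updated coordinate, with initial value $x=e$. The next deficit is positive and equals
$$
e-T(e-x/2)=x-\frac{x^2}{8e}+O(x^3).
$$
Since $x\to0$, the increments of $1/x$ tend to $1/(8e)$. After $k$ sweeps, $x\sim4e/k$.

*(b)* Apply Lemmas S5 and S6 with $d=\lfloor p/2\rfloor-3$ and $m=N/2$. Let $D_t$ be diagonal with entries $2(1-\kappa_t)-(H_t)_{ii}>0$, and put
$$
\widehat H_t=\frac12\begin{pmatrix}H_t+D_t&H_t-D_t\\H_t-D_t&H_t+D_t\end{pmatrix}.
$$
At the point $(x+z,x-z)$, the corresponding function in Equation (S6) equals
$$
x^{\mathsf T}H_tx+z^{\mathsf T}D_tz+\sum_i\{\phi_t(x_i+z_i)+\phi_t(x_i-z_i)\}.
$$
It is even and locally strongly convex in $z$. Its local minimum over $z$ is therefore $2f_t(x)$, so it has order $N$.

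The matrix $G=\widehat H_t+\kappa_tI$ has unit diagonal. The eigenvalues of $\widehat H_t$ are those of $H_t$ and $D_t$, so the spectrum of $G$ lies in $[\kappa_t,2-\kappa_t]$ for $t$ near $e$. Moreover, $\kappa_t\to1/2$ as $t\uparrow e$.

Take $b^*=t\mathbf 1$ and $g=Gb^*+q'(t)\mathbf 1$. Apply Lemma S7 to $\widehat H_t$, and then apply Lemmas S2 and S8. The resulting problem has $2d+6$ predictors and the required spectrum. If $p$ is odd, append one orthogonal predictor with zero score. ∎

### S5.4 Proof of Corollary 1

Use the problem in Equation (S8) and put $\beta^0=G^{-1}g$. Up to a constant, the sample criterion is $Q(b)-\xi_n^{\mathsf T}b$, where $\sqrt n\,\xi_n$ is centered normal with covariance $G$. Since $Q$ has a unique minimizer and grows quadratically at infinity, $\widehat\beta_n\to b^*$ in probability.

Write $\widehat\beta_n-b^*=\gamma(s_n)+w_n$. The equation $\nabla Q(\widehat\beta_n)=\xi_n$ and Equation (S2) give $|s_n|^{N-1}+\|w_n\|=O_p(n^{-1/2})$. Differentiating Equation (S1) in $s$ then yields
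$$
Nc\,s_n^{N-1}=\xi_n^{\mathsf T}\gamma'(0)+o_p(n^{-1/2}).
$$
Taking the real $(N-1)$th root proves Equation (8), with $v$ a positive multiple of $\gamma'(0)$. ∎
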